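# Approximation Thresholds for Pooling Contributions in Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

## Abstract

In participatory budgeting with resource pooling, agents fund projects from their own budgets, and nobody may pay more than the value she receives. Aziz, Gujar, Padala, Suzuki and Vollen proved that the optimal welfare is inapproximable for additive valuations. We strengthen this theorem as far as constant-factor relaxations allow. Fix rationals $\alpha,\beta\ge1$, and let an algorithm charge each agent up to $\alpha$ times her value and up to $\beta$ times her budget. Put $\Phi=\mathbb E\min(\beta,\alpha X)$, where $X$ is Poisson with mean one. For additive valuations, if $\Phi<1$, the unrelaxed optimum remains inapproximable within any polynomial-time computable factor unless P = NP. Otherwise, a polynomial-time algorithm matches it in full. We also find the exact approximation threshold when costs are identical.

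For single-minded valuations without relaxation, we extend the known FPTAS from laminar to totally balanced demand sets. For $n$ agents with arbitrary demand sets we give an $O(n/\log n)$-approximation, which answers a question of Aziz et al. A factor of $n^{1-\epsilon}$ is impossible, assuming NP ≠ RP and a hardness theorem for uniform sparsest cut from a recent preprint.

## 1 Introduction

*Participatory budgeting* (PB) lets a community choose which public projects to carry out [4]. Usually a public authority supplies the money. Many groups have no such authority: farms that share an irrigation system, or laboratories that share instruments, must settle both what to buy and who pays.

Aziz et al. [1] modelled these decisions as *PB with Resource Pooling*. Each agent has her own budget, and *weak participation* (WP) requires that her payment be at most her value for the funded projects. The problem of maximizing utilitarian welfare under these constraints is called UWO-WP. Their central result is that, for additive valuations, UWO-WP has no approximation algorithm unless P = NP, even with two agents or with identical costs. They also gave a fully polynomial-time approximation scheme (FPTAS) for single-minded agents with laminar demand sets, and asked whether arbitrary demand sets allow a bounded approximation.

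Their hard instances depend on raising a sum of money exactly. In practice there is some slack: an agent may tolerate a small loss, a budget may stretch, or a sponsor may cover part of the bill. We ask how much slack is needed before the inapproximability disappears. We allow payments of up to $\alpha$ times an agent's value and $\beta$ times her budget, and compare the resulting welfare with the unrelaxed optimum $\mathrm{Opt}$. The answer is governed by
$$\phi(\mu)=\mathbb E\min\big(\beta,\ \alpha\cdot\mathrm{Poi}(\mu)\big),\qquad \Phi=\phi(1),\qquad \lambda^*=\max\{\lambda\in[0,1]:\phi(\lambda)\ge\lambda\},$$
where $\mathrm{Poi}(\mu)$ is a Poisson variable with mean $\mu$. Throughout, $\alpha,\beta\ge1$ are rational constants, which implies $\Phi\ne1$.

**Contributions.** In Section 4, we show that additive UWO-WP stays inapproximable whenever $\Phi<1$, assuming P ≠ NP. This covers relaxing either constraint alone by any constant factor, and in that case the hardness holds with identical costs. The identical-costs theorem of [1] is the case $\alpha=\beta=1$.

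In Section 5, we give matching algorithms for additive valuations. If $\Phi>1$, welfare at least $\mathrm{Opt}$ is attainable in polynomial time, so there is no intermediate regime. For instance, $\alpha=1.01$ and $\beta=4$ suffice, whereas with $\alpha=1$ no constant $\beta$ yields any guarantee. With identical costs, the threshold for the attainable share of $\mathrm{Opt}$ is $\lambda^*$. Our hard instances have many agents. This is necessary, since for a fixed number of agents every $(\alpha,\beta)\neq(1,1)$ allows an FPTAS.

In Sections 6 and 7, we turn to the unrelaxed problem with single-minded agents. We extend the laminar FPTAS to totally balanced demand sets, and we answer the open question for arbitrary demand sets. Table 1 collects the results, for $n$ agents and $m$ projects.

**Table 1: Previous and new results.**

| Setting | Aziz et al. [1] ($\alpha=\beta=1$) | This paper |
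|---|---|---|
| Additive | Inapproximable | Inapproximable if $\Phi<1$; welfare $\ge\mathrm{Opt}$ if $\Phi>1$ |
| Additive, identical costs | Inapproximable | Inapproximable if $\min(\alpha,\beta)=1$; otherwise threshold share $\lambda^*>0$ |
| Additive, fixed $n\ge2$ | Inapproximable | FPTAS if $(\alpha,\beta)\ne(1,1)$ |
| Single-minded, structured | FPTAS if laminar | FPTAS if totally balanced |
| Single-minded, general | Open | Factor $\lceil n/\log_2n\rceil$; no factor $n^{1-\epsilon}m^{O(1)}$ † |

Inapproximability assumes P ≠ NP. The last two rows use no relaxation. † Assumes NP ≠ RP and the main theorem of the preprint [17].

## 2 Related Work

**Contributions in Participatory Budgeting.** Our model is that of [1]; see also [21]. Chen et al. [10] study donations that supplement a central budget. From [1] we take the excess payment function and the device of a highly valued project whose beneficiary has no money.

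**Concave Coverage.** Feige [12] established the $1-1/e$ threshold for maximum coverage. Barman et al. [5, 6] showed that Poisson expectations give tight ratios for concave coverage objectives, using pipage rounding [2] and a comparison of Bernoulli with Poisson variables. Our rounding follows their method, and our gadget is a version of Feige's partition system. Sviridenko et al. [20] approximate a submodular function while nearly preserving a linear one, which is close in spirit to our case $\alpha=\beta$.

In our problem, coverage supplies the money in a constraint, and the number of projects is not prescribed. We therefore need a hardness bound for all solution sizes at once, and a rounding that loses no welfare.

**Set-Union Knapsack and Acyclic Hypergraphs.** Chlamtáč et al. [11] solve densest $k$-subhypergraph on interval hypergraphs. Capelli [8] showed that branching with component caching is efficient on $\beta$-acyclic (that is, totally balanced) formulas. Capelli et al. [9] apply this to polynomial optimization, including a linear knapsack constraint in pseudo-polynomial time. Lemma 5 is a monotone form of Capelli's argument. What we add is a way to meet the nonlinear funding constraint exactly when the numbers are given in binary.

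Near-linear hardness for set-union knapsack follows from Manurangsi's biclique bound [16], which assumes the Small Set Expansion Hypothesis. Our reduction instead uses the agents' payments to encode a cut.

## 3 Preliminaries

### 3.1 Model

There are agents $N=[n]$ and projects $M=[m]$. Project $j$ costs $C_j$, and $C(W)=\sum_{j\in W}C_j$. Agent $i$ has a budget $b_i$ and a valuation $v_i$. All numbers are nonnegative rationals. Valuations are *additive* if $v_i(W)=\sum_{j\in W}v_{ij}$. They are *single-minded* if each agent has a demand set $D_i$ and a value $z_i$, with $v_i(W)=z_i$ when $D_i\subseteq W$ and $v_i(W)=0$ otherwise. The welfare of $W\subseteq M$ is
$$\mathrm{SW}(W)=\sum_iv_i(W)-C(W).$$

**Example 1.** Farm A has budget 3 and values a pump, which costs 1, at 3. Farm B has no money and values a canal, which costs 2, at 100. Nobody will pay for the canal alone. If both projects are built, Farm A can pay for both without a loss.

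### 3.2 Axioms and Their Relaxations

**Feasibility and Participation.** Define the excess payment
$$\mathrm{PE}_{\alpha,\beta}(W)=\sum_i\min\big(\beta b_i,\ \alpha v_i(W)\big)-C(W),\qquad \mathrm{PE}=\mathrm{PE}_{1,1}.$$

**Definition 1 (Fundable sets).** A set $W$ is *$(\alpha,\beta)$-fundable* if $\mathrm{PE}_{\alpha,\beta}(W)\ge0$, and *fundable* if $\mathrm{PE}(W)\ge0$.

Thus $W$ is fundable exactly when its cost can be shared without violating a budget or WP. Note that $\mathrm{SW}\ge\mathrm{PE}$.

**Efficiency.** Let $\mathrm{Opt}$ be the largest welfare of a fundable set, and let $W^*$ be a fundable set attaining it.

**Definition 2 (Relaxed approximation).** An *$(\alpha,\beta)$-algorithm* runs in polynomial time and always returns an $(\alpha,\beta)$-fundable set $W$. It is an *$f$-approximation* if $\mathrm{SW}(W)\ge\mathrm{Opt}/f(n,m)$. A class of instances is *$(\alpha,\beta)$-inapproximable* if no such approximation exists for any polynomial-time computable $f\ge1$.

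### 3.3 Poisson Payments

Let $\psi(x)=\min(\beta,\alpha x)$, so that $\phi(\mu)=\mathbb E\psi(X)$ for $X\sim\mathrm{Poi}(\mu)$. Differentiation gives
$$\phi'(\mu)=\mathbb E[\psi(X+1)-\psi(X)],\qquad \phi''(\mu)=\mathbb E[\psi(X+2)-2\psi(X+1)+\psi(X)].$$
The function $\psi$ is concave, nondecreasing, bounded and nonconstant. Hence $\phi$ is strictly concave and increases from $0$ towards $\beta$. The ratio $\phi(\mu)/\mu$ decreases strictly from $\phi'(0)=\min(\alpha,\beta)$. In particular, $\lambda^*=0$ if and only if $\min(\alpha,\beta)=1$. Concavity and monotonicity also give
$$\phi(\lambda x)\ge\phi(\lambda)\min(1,x)\qquad(\lambda,x\ge0).\tag{1}$$
Finally, $\Phi=\beta-e^{-1}\sum_{0\le t<\beta/\alpha}(\beta-\alpha t)/t!$ is irrational, so $\Phi\neq1$.

**Lemma 1.** *Let $Y_1,\dots,Y_q$ be independent nonnegative integer random variables with means $\nu_1,\dots,\nu_q$, and let $\mu=\sum_r\nu_r$. Then*
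$$\mathbb E\psi\Big(\sum_rY_r\Big)\le\phi(\mu)+\beta\sum_r\nu_r^2.$$
*If every $Y_r$ is Bernoulli, then also $\mathbb E\psi(\sum_rY_r)\ge\phi(\mu)$.*

*Proof.* Replace the variables one at a time by independent Poisson variables with the same means. At a given step, let $Z$ be the sum of the other variables, and put $\chi(x)=\mathbb E\psi(x+Z)$. This function is concave and nondecreasing, and $\Delta=\chi(1)-\chi(0)$ lies in $[0,\beta]$. Every nonnegative integer variable $Y$ therefore satisfies
$$\chi(0)+\Delta\Pr[Y>0]\ \le\ \mathbb E\chi(Y)\ \le\ \chi(0)+\Delta\,\mathbb EY.$$
Since $\Pr[\mathrm{Poi}(\nu)>0]\ge\nu-\nu^2$, replacing $Y_r$ lowers the expectation by at most $\beta\nu_r^2$. A Bernoulli variable attains the upper bound, so replacing it cannot raise the expectation. ∎

## 4 Inapproximability of Relaxed UWO-WP

Valuations in this section and the next are additive. We first prepare two tools, and then treat general and identical costs.

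### 4.1 Gap Introducing Reductions

The first tool adapts [1, Theorem 1].

**Lemma 2.** *Consider instances with a distinguished project $0$. Suppose it is NP-hard to distinguish the case that some fundable set contains $0$ from the case that no $(\alpha,\beta)$-fundable set contains $0$. Then UWO-WP is $(\alpha,\beta)$-inapproximable unless P = NP, on instances with the same projects and costs.*

*Proof.* Given $f$, let $Z=1+C_0+\sum_iv_i(M)$. Add an agent with budget zero who values project $0$ at $f(n+1,m)Z$ and every other project at zero. Neither notion of fundability changes.

In the first case $\mathrm{Opt}\ge f(n+1,m)Z$, because fundable sets already had nonnegative welfare. An $f$-approximation then returns a set of welfare at least $Z$, and such a set must contain $0$. In the second case its output cannot contain $0$. ∎

The second tool says that a perfect cover is hard to distinguish from a system in which every selection does little better than a random one. For a matrix $(\ell_{ij})_{i\in I,j\in J}$ and a set $W\subseteq J$, write
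$$\ell_i(W)=\sum_{j\in W}\ell_{ij},\qquad \Psi(W)=\frac1{|I|}\sum_{i\in I}\psi(\ell_i(W)).$$

**Lemma 3.** *Fix $\gamma>0$. Given an integer $k\ge1/\gamma$ and a nonnegative integer matrix in which every column has average $1/k$, it is NP-hard to distinguish the following cases.*

- *Yes: some $W$ with $|W|=k$ has $\ell_i(W)=1$ for all $i\in I$.*
- *No: every $W\subseteq J$ has $\Psi(W)\le\phi(|W|/k)+\gamma$.*

The proof is in Appendix A.

### 4.2 General Costs

**Theorem 1.** *If $\Phi<1$, then UWO-WP with additive valuations is $(\alpha,\beta)$-inapproximable unless P = NP.*

An algorithm might try to raise a surplus by funding many more or many fewer than $k$ projects. We prevent both by pricing the projects according to the slope of $\phi$ at $1$.

*Proof.* Let $\gamma=(1-\Phi)/3$, and fix a rational $c$ with $\phi'(1)<c<\phi'(1)+\gamma$. Since $0\le\phi'(1)\le\Phi$, we have $0<c<1$. By concavity, every $\mu\ge0$ satisfies
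$$\phi(\mu)\le\Phi+\phi'(1)(\mu-1)\le\Phi+\gamma+c(\mu-1).\tag{2}$$

Take a matrix from Lemma 3 and build the following instance.

- Each column $j$ is a project of cost $c/k$.
- Each row $i$ is an agent with $b_i=1/|I|$ and $v_{ij}=\ell_{ij}/|I|$.
- Project $0$ costs $1-c$ and has no value to these agents.

In the Yes case, $\mathrm{PE}(W\cup\{0\})=1-c-(1-c)=0$ for the promised set $W$. In the No case, take any $W\subseteq J$ and put $\mu=|W|/k$. By (2),
$$\mathrm{PE}_{\alpha,\beta}(W\cup\{0\})=\Psi(W)-c\mu-(1-c)\le\Phi+2\gamma-1<0.$$
Lemma 2 completes the proof. ∎

### 4.3 Identical Costs

**Theorem 2.** *Assume P ≠ NP, and consider additive valuations with identical costs.*

*(a) If $\min(\alpha,\beta)=1$, then UWO-WP is $(\alpha,\beta)$-inapproximable.*

*(b) If $\lambda^*<\lambda\le1$, then no $(\alpha,\beta)$-algorithm guarantees welfare $\lambda\,\mathrm{Opt}$.*

*Proof.* In both parts, the columns of the matrix from Lemma 3 are projects of cost one.

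(a) Here $\Phi<1$, and $\psi(x)\le x$ for all integers $x\ge0$. Use $\gamma=(1-\Phi)/3$. Give row $i$ the budget $(k+1)/|I|$ and the values $(k+1)\ell_{ij}/|I|$. Add a project $0$ of cost one that these agents do not value. In the Yes case, $\mathrm{PE}(W\cup\{0\})=0$ for the promised set.

In the No case, let $W\subseteq J$ and $\mu=|W|/k$. Then
$$\mathrm{PE}_{\alpha,\beta}(W\cup\{0\})=(k+1)\Psi(W)-k\mu-1.$$
If $\mu<1$, the bound $\Psi(W)\le\mu$ shows that this is at most $\mu-1<0$. If $\mu\ge1$, then $\Psi(W)\le(\Phi+\gamma)\mu=(1-2\gamma)\mu$. As $k+1\le(1+\gamma)k$, the excess is again negative. Now apply Lemma 2.

(b) Let $\theta=\phi(\lambda)/\lambda<1$, and choose $0<\gamma<(1-\theta)\lambda$. Give row $i$ the budget $k/|I|$ and the values $k\ell_{ij}/|I|$. Add an agent with budget zero who values every project at one. Then $\mathrm{SW}(W)=|W|$ for all $W$.

In the Yes case, $\mathrm{Opt}\ge k$. In the No case, any set with $\mu=|W|/k\ge\lambda$ has
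$$\mathrm{PE}_{\alpha,\beta}(W)\le k(\theta\mu+\gamma-\mu)<0.$$
An algorithm with the stated guarantee would therefore reach welfare $\lambda k$ exactly in the Yes case. ∎

## 5 Algorithms for Additive Valuations

We now show that the conditions in Theorems 1 and 2 cannot be weakened.

**Theorem 3.** *Let valuations be additive.*

*(a) If $\Phi>1$, some deterministic $(\alpha,\beta)$-algorithm guarantees welfare at least $\mathrm{Opt}$.*

*(b) If costs are identical and $0<\lambda<\lambda^*$ is fixed, some deterministic $(\alpha,\beta)$-algorithm guarantees welfare at least $\lambda\,\mathrm{Opt}$.*

Let $s_j=\sum_iv_{ij}-C_j$, so that $\mathrm{SW}(W)=\sum_{j\in W}s_j$. Removing a project with $s_j\le0$ from a set lowers neither $\mathrm{SW}$ nor $\mathrm{PE}$. We discard all such projects, which leaves $\mathrm{Opt}$ unchanged.

Agents without money matter only through $s$. For the rest of this section, $i$ ranges over agents with $b_i>0$. Put $a_{ij}=\min(1,v_{ij}/b_i)$ and consider
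$$\max\ s\cdot y\quad\text{subject to}\quad\sum_ib_i\min(1,a_i\cdot y)\ge C\cdot y,\qquad y\in[0,1]^M.\tag{LP}$$
With one auxiliary variable per agent, this is a linear program. Its integral feasible points are the fundable sets.

**Lemma 4.** *Given a rational $y\in[0,1]^M$, let $c_y$ be the largest cost of a project with $0<y_j<1$, or zero if there is none. In polynomial time one can find $W$ with $\mathrm{SW}(W)\ge s\cdot y$ and*
$$\mathrm{PE}_{\alpha,\beta}(W)\ge\sum_ib_i\,\phi(a_i\cdot y)-C\cdot y-c_y.$$

*Proof.* For $x\in[0,1]^M$, let the $Y_{ij}$ be independent Bernoulli variables with means $a_{ij}x_j$, and define
$$F(x)=\sum_ib_i\,\mathbb E\psi\Big(\sum_jY_{ij}\Big)-C\cdot x.$$
The distribution of each inner sum can be computed by convolution, so $F$ can be evaluated exactly in polynomial time. Lemma 1 gives $F(y)\ge\sum_ib_i\phi(a_i\cdot y)-C\cdot y$. Jensen's inequality and $b_ia_{ij}\le v_{ij}$ give $F(\mathbf 1_W)\le\mathrm{PE}_{\alpha,\beta}(W)$ for every $W$.

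The function $F$ is multilinear. Its mixed second derivatives are nonnegative combinations of second differences of $\psi$, so they are nonpositive. Hence $F$ is convex along each direction $\mathbf e_j/s_j-\mathbf e_{j'}/s_{j'}$, and $s\cdot x$ is constant along it.

Start at $x=y$. While two coordinates $j,j'$ are fractional, consider the segment of the cube through $x$ in this direction, and move to the endpoint with the larger value of $F$. This does not decrease $F$, and it makes another coordinate integral. The numbers $s_jx_j$ and $s_j$ keep a common denominator, so bit lengths stay polynomial.

If one fractional coordinate remains, round it up. This raises $s\cdot x$ and lowers $F$ by at most $c_y$. ∎

*Proof of Theorem 3.* In each part we generate a list of sets and return the best $(\alpha,\beta)$-fundable one. The list includes all sets of fewer than $K$ projects, for a constant $K$ given below. We may therefore assume $|W^*|\ge K$.

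(a) Let $K=\lceil1/(\Phi-1)\rceil$. Guess, by enumeration, a set $T$ of $K$ most expensive projects of $W^*$. Solve (LP) with $y_j=1$ for $j\in T$, and with $y_j=0$ for each $j\notin T$ that costs more than the cheapest project in $T$. The set $W^*$ is feasible, so $s\cdot y\ge\mathrm{Opt}$. Moreover,
$$c_y\le C(T)/K\le(\Phi-1)\,C\cdot y.$$
By (1) and the constraint of (LP), $\sum_ib_i\phi(a_i\cdot y)\ge\Phi\,C\cdot y$. Lemma 4 now gives an $(\alpha,\beta)$-fundable set of welfare at least $\mathrm{Opt}$.

(b) If the common cost is zero, fund everything. Otherwise scale it to one. By increasing $\lambda$ slightly, assume that it is rational. We have $\phi(\lambda)>\lambda$, so we may put $K=\lceil1/(\phi(\lambda)-\lambda)\rceil$.

Solve (LP) with the extra constraint $\sum_jy_j\ge K$, and apply Lemma 4 to $\lambda y$. The resulting set has welfare at least $\lambda\,\mathrm{Opt}$. By (1),
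$$\mathrm{PE}_{\alpha,\beta}(W)\ge(\phi(\lambda)-\lambda)\sum_jy_j-1\ge0.\qquad∎$$

**Remark 1 (Matching grants).** Suppose that budgets and WP hold exactly, but a sponsor pays a fixed rational fraction $g\in[0,1)$ of the bill. Welfare still counts the whole cost. This is the case $\alpha=\beta=1/(1-g)$, in which $\phi(\mu)=(1-e^{-\mu})/(1-g)$. For additive valuations, a grant with $g>1/e$ thus lets us match $\mathrm{Opt}$ in polynomial time. A grant with $g<1/e$ gives no guarantee unless P = NP.

The next result explains why Theorems 1 and 2 need many agents: the two-agent hardness of [1] survives no relaxation.

**Theorem 4.** *Fix $n$ and $(\alpha,\beta)\ne(1,1)$. For additive valuations, an $(\alpha,\beta)$-fundable set of welfare at least $(1-\epsilon)\mathrm{Opt}$ can be found in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Assume $W^*\neq\emptyset$, since otherwise the empty set suffices. Define $\theta$ and $\delta>0$ by $\theta-\delta=1/\alpha$ and $\theta+\delta=\beta$. Guess $\rho=\max_{j\in W^*}s_j$ and $T=\{i:v_i(W^*)>\theta b_i\}$.

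Put $\bar v_{ij}=\min(v_{ij}/b_i,\ \beta+1)$, and extend $\bar v_i$ additively to sets. The *signature* of $W$ consists of the integers
$$\sum_{j\in W}\Big\lfloor\frac{m\bar v_{ij}}{\delta}\Big\rfloor\ \text{ for each }i,\qquad\text{and}\qquad\sum_{j\in W}\Big\lfloor\frac{m\min(s_j,\rho)}{\epsilon\rho}\Big\rfloor.$$
The number of signatures is polynomial in $m$ and $1/\epsilon$. The knapsack dynamic program finds, for each attainable signature, a set maximizing the additive function $L(W)=\sum_{i\notin T}v_i(W)-C(W)$.

Let $W$ be the set found for the signature of $W^*$. Then $\mathrm{SW}(W)\ge\mathrm{Opt}-\epsilon\rho\ge(1-\epsilon)\mathrm{Opt}$, and $|\bar v_i(W)-\bar v_i(W^*)|\le\delta$ for every $i$.

If $i\in T$, then $\bar v_i(W)\ge1/\alpha$, so agent $i$ may be charged $b_i$. If $i\notin T$, then $\bar v_i(W)\le\beta$. None of her values in $W$ was then truncated, so she may be charged $v_i(W)$. Therefore
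$$\mathrm{PE}_{\alpha,\beta}(W)\ge\sum_{i\in T}b_i+L(W)\ge\sum_{i\in T}b_i+L(W^*)\ge\mathrm{PE}(W^*)\ge0.$$
We return the best $(\alpha,\beta)$-fundable set over all guesses and signatures. ∎

## 6 An Algorithm for Totally Balanced Single-minded Valuations

From here on, valuations are single-minded and no constraint is relaxed. The *incidence graph* $G$ joins agent $i$ to project $j$ when $j\in D_i$.

**Definition 3.** The demand sets are *totally balanced* if $G$ has no induced cycle of length six or more.

Laminar families are totally balanced, because consecutive agents on such a cycle would have intersecting, incomparable demand sets. Families of intervals, such as stretches of one road, are totally balanced too. Indeed, consider the leftmost project on a cycle of length at least six. Of its two neighbouring intervals, the one reaching further right creates a chord.

**Theorem 5.** *UWO-WP admits an FPTAS for single-minded valuations with totally balanced demand sets.*

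Let $N_W=\{i:D_i\subseteq W\}$. Split each value into the payable part $q_i=\min(b_i,z_i)$ and the remainder $r_i=z_i-q_i$. Writing $q(\cdot)$ and $r(\cdot)$ for sums over agents, we have
$$\mathrm{PE}(W)=q(N_W)-C(W),\qquad\mathrm{SW}(W)=\mathrm{PE}(W)+r(N_W).\tag{3}$$
We will round only the nonnegative numbers $r_i$ and maximize $\mathrm{PE}$ exactly. By (3), a larger $\mathrm{PE}$ helps both fundability and welfare.

For totally balanced demand sets, one can in polynomial time order the agents and the projects so that the following holds [14, 15]:
$$i<i',\quad j<j',\quad j,j'\in D_i,\quad j\in D_{i'}\quad\Longrightarrow\quad j'\in D_{i'}.\tag{4}$$
Let $G_{i,j}$ be the subgraph induced by the first $i$ agents and the first $j$ projects, where $i,j\ge0$. A *piece* is a connected component of some $G_{i,j}$. There are polynomially many pieces, and each single vertex is one. Write $K\ominus p$ for the graph obtained from $K$ by deleting project $p$ and all agents who demand it.

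**Lemma 5.** *If $p$ is the largest project of a piece $K$, then every component of $K-p$ and of $K\ominus p$ is a piece.*

*Proof.* For some $i$, the piece $K$ is a component of $G_{i,p}$. The components of $K-p$ are then components of $G_{i,p-1}$.

Let $K'$ be a component of $K\ominus p$ with at least two vertices, and let $h$ be its largest agent. We claim that $K'$ is a component of $G_{h,p-1}$. If not, a vertex of $G_{h,p-1}$ outside $K'$ is adjacent to $K'$. This vertex lies in $K$ and was deleted, so it is an agent $i_1<h$ who demands $p$.

Take a shortest path $i_1,j_1,i_2,\dots,j_{t-1},i_t=h$ within $K'\cup\{i_1\}$, and prepend $j_0=p$. The resulting path is induced, because no agent of $K'$ demands $p$. Property (4) has two consequences along this path.

- If $j_s<j_{s-1}$, then $i_{s+1}<i_s$, since otherwise $j_{s-1}\in D_{i_{s+1}}$.
- If $i_{s+1}<i_s$ and $s+1<t$, then $j_{s+1}<j_s$, since otherwise $j_{s+1}\in D_{i_s}$.

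As $j_1<j_0$, induction gives $i_1>i_2>\dots>i_t=h$. This contradicts $i_1<h$. ∎

*Proof of Theorem 5.* Guess the largest $r_i$ over $i\in N_{W^*}$ and call it $\rho$, with $\rho=0$ if that set is empty. By (3), $\rho\le\mathrm{Opt}$. Put
$$\hat r_i=\Big\lfloor\frac{n\min(r_i,\rho)}{\epsilon\rho}\Big\rfloor,$$
or $\hat r_i=0$ if $\rho=0$.

Let $K$ be an induced subgraph of $G$. A set $W$ of projects of $K$ *serves* an agent $i$ of $K$ if $D_i\cap K\subseteq W$. For each integer $0\le x\le n^2/\epsilon$, let $T_K(x)$ be the maximum of $q(\text{served agents})-C(W)$ subject to $\hat r(\text{served agents})=x$. The maximum over no sets is $-\infty$.

The tables of the empty graph and of a single agent are immediate. The table of a disconnected graph is the $(\max,+)$ convolution of the tables of its components. For a piece with largest project $p$, deciding whether to fund $p$ gives
$$T_K(x)=\max\{T_{K-p}(x)-C_p,\ \ T_{K\ominus p}(x)\}.$$
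By Lemma 5, we can compute the tables of all pieces in order of size, and then $T_G$. This takes time polynomial in the input size and $1/\epsilon$, and it also yields maximizing sets.

Let $W$ attain $T_G(x)$ for $x=\hat r(N_{W^*})$. Then $\mathrm{PE}(W)\ge\mathrm{PE}(W^*)\ge0$, and
$$r(N_W)\ge\frac{\epsilon\rho}{n}\,x\ge r(N_{W^*})-\epsilon\rho.$$
By (3), $\mathrm{SW}(W)\ge(1-\epsilon)\mathrm{Opt}$. We return the best fundable set over all $\rho$ and $x$. ∎

## 7 General Single-minded Valuations

Identity (3) also answers the question of [1] about arbitrary demand sets. We combine it with the partitioning method used by Halldórsson [13].

**Theorem 6.** *For $n\ge2$ single-minded agents, UWO-WP has a polynomial-time $\lceil n/\log_2n\rceil$-approximation.*

*Proof.* For single-minded agents, $\mathrm{PE}$ can be maximized in polynomial time [19; 1, Lemma 4]. We can also maximize it over the supersets of a given set: set the costs in that set to zero, solve, and add the set to the solution.

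Partition the agents into $g=\lceil n/\log_2n\rceil$ groups of size at most $\lceil\log_2n\rceil$. For every subset $A$ of every group, compute a set $W_A$ that maximizes $\mathrm{PE}$ among the supersets of $\bigcup_{i\in A}D_i$. Return the best fundable $W_A$.

Some group meets $N_{W^*}$ in a set $A$ with $r(A)\ge r(N_{W^*})/g$. For this $A$ we have $\mathrm{PE}(W_A)\ge\mathrm{PE}(W^*)\ge0$. By (3),
$$\mathrm{SW}(W_A)\ge\mathrm{PE}(W^*)+r(N_{W^*})/g\ge\mathrm{Opt}/g.\qquad∎$$

For the lower bound, consider a graph on a vertex set $V$ with nonnegative rational capacities $\omega_{uv}$. Let $\partial(S)$ be the capacity leaving $S$. The *sparsity* of the graph is the minimum of $\partial(S)/(|S|\,|V\setminus S|)$ over nonempty proper subsets $S$. The problem $\mathrm{GapCut}_Q$ asks, given the graph and a rational $\tau>0$, whether the sparsity is at most $\tau$ (Yes) or greater than $Q\tau$ (No).

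Theorem 1.1 of the preprint [17] states that $\mathrm{GapCut}_Q$ is NP-hard for every constant $Q>1$. Only the last sentence of the next theorem depends on that result. The amplification step is a randomized product in the style of Berman and Schnitger [7].

**Theorem 7.** *Fix $0<\epsilon<1$ and $c\ge0$, and let $\kappa=\lceil(c+3)/\epsilon\rceil$ and $Q=2^\kappa$. If single-minded UWO-WP has a polynomial-time $n^{1-\epsilon}m^c$-approximation, then $\mathrm{GapCut}_Q$ has a randomized polynomial-time algorithm that never accepts a No instance. Given the theorem of [17], this implies NP = RP.*

*Proof.* Let $p=|V|$, and assume $p\ge16$. Choose $P=2^t$ with $p\le P<2p$, and put $T=P^\kappa=Q^t$. Draw $T$ independent uniform $t$-tuples of vertices. Let $\#(W)$ count the drawn tuples whose entries all lie in $W$.

*Construction.* Put $H=\tau p^2$. For each $x\in V$, build the following instance.

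- Each $u\in V\setminus\{x\}$ is a project of cost $\tau p+\sum_{v\in V\setminus\{u\}}\omega_{uv}$. One further project $o$ is free.
- Each pair $\{u,v\}\subseteq V\setminus\{x\}$ is demanded by an agent with value and budget $2\omega_{uv}$.
- One agent demands $\{o\}$ and has value and budget $H$.
- Each drawn tuple that avoids $x$ gives an agent who demands its entries and has value $H$ and budget zero.

Here $m=p$ and $n\le T+p^2\le2T$. We may assume that every solution includes $o$. For $W\subseteq V\setminus\{x\}$ and $S=V\setminus W$,
$$\mathrm{PE}(W\cup\{o\})=\tau p|S|-\partial(S)\le H,\qquad\mathrm{SW}(W\cup\{o\})=\mathrm{PE}(W\cup\{o\})+H\cdot\#(W).\tag{5}$$
Run the approximation for every $x$, and accept if some output $W\cup\{o\}$ has $|W|\ge p/Q$.

*No instances.* If we accept, then $S$ and $W$ are both nonempty. Fundability gives $\partial(S)/(|S||W|)\le\tau p/|W|\le Q\tau$. Hence a No instance is never accepted.

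*Yes instances.* Fix a cut $(S_0,W_0)$ of ratio at most $\tau$ with $|W_0|\ge p/2$. With probability at least $4/5$, both of the following hold.

1. $\#(W_0)\ge T/(2P)$. The mean is at least $T/P$, so by Chebyshev's inequality this fails with probability at most $4P/T<1/10$.
2. Every $W$ with $|W|<p/Q$ has $\#(W)<2P$. A tuple lies in such a set with probability at most $1/T$. The failure probability is therefore at most $2^p\binom T{2P}T^{-2P}\le2^p/(2P)!<1/10$.

Assume both, and take $x\in S_0$. By (5), $W_0\cup\{o\}$ is fundable and $\mathrm{Opt}\ge HT/(2P)$. The output for this $x$ thus satisfies
$$\#(W)+1\ \ge\ \frac{T}{2P\,(2T)^{1-\epsilon}P^c}\ \ge\ \frac{T^\epsilon}{4P^{c+1}}\ \ge\ \frac{P^2}4\ \ge\ 2P+1.$$
By the second property $|W|\ge p/Q$, so we accept. ∎

## 8 Conclusion

Assuming P ≠ NP, we determined which constant relaxations of budgets and weak participation remove the inapproximability of additive UWO-WP. With general costs, the guarantee jumps from nothing to the full optimum as $\Phi$ crosses one. With identical costs, the threshold share is $\lambda^*$. For single-minded agents, we enlarged the class with an FPTAS and gave a bounded approximation for all demand sets.

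We leave two questions. The algorithm of Theorem 3(a) enumerates about $m^{1/(\Phi-1)}$ sets, and a running time polynomial in $1/(\Phi-1)$ would be preferable. Also, all our algorithms take valuations and budgets as given. We do not know how much slack is needed when agents may misreport them.

## Appendix A: Proof of Lemma 3

A Label Cover instance consists of a biregular bipartite graph $(U,V,E)$, alphabets $A$ and $R$, and a map $\pi_e:A\to R$ for each edge. A labeling gives each $u\in U$ a label $a_u\in A$ and each $w\in V$ a label $r_w\in R$. It satisfies $e=uw$ if $\pi_e(a_u)=r_w$. We use the following standard theorem [3, 18, 12]: for every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a $\delta$ fraction can.

Choose $\mu_0\ge1$ with $\phi(\mu_0)\ge\beta-\gamma$. Then choose $\delta$ so small that
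$$\beta\sqrt{2\beta\mu_0(\mu_0+1)\sqrt\delta}\le\gamma.\tag{6}$$
Put $k=|U|$. By taking disjoint copies of the instance, we may assume $k\ge1/\gamma$.

**Construction.** Let $E_w$ be the set of edges at $w\in V$. The columns are the pairs $(u,a)\in U\times A$. The rows are the pairs $(w,\sigma)$ with $w\in V$ and $\sigma:R\to E_w$. There are polynomially many rows, since $R$ is fixed. Define
$$\ell_{(w,\sigma),(u,a)}=\big|\{e\text{ joining }u\text{ and }w:\ \sigma(\pi_e(a))=e\}\big|.$$
By biregularity, every column has average $\deg(u)/|E|=1/k$.

Given a set $W$ of columns, let $L_u=\{a:(u,a)\in W\}$. For $e=uw$, let $h_{e,r}=|\{a\in L_u:\pi_e(a)=r\}|$. Then
$$\ell_{(w,\sigma)}(W)=\sum_{r\in R}h_{\sigma(r),r}.\tag{7}$$

**Yes case.** Take a labeling that satisfies every edge, and let $W=\{(u,a_u):u\in U\}$. For $e\in E_w$, the number $h_{e,r}$ is one if $r=r_w$ and zero otherwise. Hence (7) equals one for every row.

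**No case.** Fix $W$ and put $\mu=|W|/k$. If $\mu>\mu_0$, then $\Psi(W)\le\beta\le\phi(\mu)+\gamma$. So assume $\mu\le\mu_0$.

For $w\in V$, let $\mu_w$ be the average of (7) over $\sigma$, so that $\mathbb E_w\mu_w=\mu$. Let $p_w$ be the maximum over $r$ of the fraction of edges $e\in E_w$ with $h_{e,r}>0$.

We first show that $p_w$ is small on average. Label each $w$ with a maximizing $r$. Label each $u$ with a uniform element of $L_u$, or arbitrarily if $L_u$ is empty. By Markov's inequality and regularity, at most a $\mu_0\sqrt\delta$ fraction of the edges have $|L_u|>1/\sqrt\delta$ at their left endpoint. The expected fraction of satisfied edges is therefore at least $\sqrt\delta\,(\mathbb E_wp_w-\mu_0\sqrt\delta)$. It is also at most $\delta$, so
$$\mathbb E_wp_w\le(\mu_0+1)\sqrt\delta.\tag{8}$$

Now fix $w$ and let $\sigma$ be uniform. The variables $Y_r=\min(h_{\sigma(r),r},\lceil\beta\rceil)$ are independent. Since $\psi$ is constant on $[\beta,\infty)$, we have $\psi(\ell_{(w,\sigma)}(W))=\psi(\sum_rY_r)$. The means $\nu_r$ of these variables satisfy $\nu_r\le2\beta p_w$ and $\sum_r\nu_r\le\mu_w$. Lemma 1 and the bound $\psi\le\beta$ give
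$$\mathbb E_\sigma\psi\big(\ell_{(w,\sigma)}(W)\big)\le\phi(\mu_w)+\beta\min(1,\,2\beta p_w\mu_w)\le\phi(\mu_w)+\beta\sqrt{2\beta p_w\mu_w}.$$
Average over $w$, applying Jensen's inequality to the first term and Cauchy–Schwarz to the second. Together with (8) and (6), this yields
$$\Psi(W)\le\phi(\mu)+\beta\sqrt{2\beta\,\mu\,\mathbb E_wp_w}\le\phi(\mu)+\gamma.\qquad∎$$
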